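# Complexity bounds for affine scaling and barrier methods in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Affine scaling methods handle linear constraints by solving diagonally weighted least squares problems. Methods of Dikin type use one such solve per gradient, while the algorithm ASP of Hager and Zhang solves a nonlinear system. We ask how many solves are needed when the objective is nonconvex with an $L$-Lipschitz gradient. Suppose that the feasible set is compact, has a barrier with parameter $\nu$, and that the objective gap at its analytic center, the starting point, is at most $\Delta$. Let $\epsilon$ and $\eta$ be tolerances for dual feasibility and complementarity with $\epsilon^2/L\le\eta\le\min\{\Delta,\nu\epsilon^2/L\}$, and put $K=(\Delta/\epsilon)\sqrt{\nu L/\eta}$. We give a method that uses $O(L\Delta/\epsilon^2)$ gradients and $O(K)$ solves, apart from a start-up term logarithmic in the initial gradient. For $\nu$ and $L\Delta/\epsilon^2$ above an absolute constant, we prove two lower bounds. On an explicit polytope with $\nu=n$ variables, every method that treats indistinguishable variables alike needs on the order of $\min\{K,n\}$ solves, whatever diagonal scalings it uses. For general barriers in high dimension, every randomized method needs on the order of $K$ barrier evaluations. At $\eta=\epsilon^2/L$, the optimal number of barrier evaluations is thus the product $\sqrt\nu\,L\Delta/\epsilon^2$.

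**Keywords** Interior point · Affine scaling · Nonconvex optimization · Polyhedral constraints · Self-concordant barrier · Lower complexity bounds

## 1 Introduction

We study the work that an interior point method must do to find a stationary point of

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathcal C: Ax=b\}. \tag{1.1}$$

Here $f$ is possibly nonconvex, its gradient $g$ is $L$-Lipschitz on $\Omega$, and $\mathcal C\subset\mathbb R^n$ is a closed convex set with a self-concordant barrier $B$ of parameter $\nu\ge1$. The principal example is the *polyhedral case*

$$\mathcal C=\{x:x\ge0\},\qquad B(x)=-\sum_i\log x_i,\qquad \nu=n.$$

We assume that $\Omega$ is compact, and that a point $x_0\in\Omega\cap\operatorname{int}\mathcal C$ is given with $f(x_0)-\min_\Omega f\le\Delta$. A point $x\in\Omega$ is *$(\epsilon,\eta)$-stationary* if

$$g(x)^{\mathsf T}(u-x)\ge-\eta-\epsilon\|u-x\|\quad\text{for all }u\in\Omega. \tag{1.2}$$

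In the polyhedral case, (1.2) follows from the approximate KKT conditions

$$\|g(x)-A^{\mathsf T}\mu-s\|\le\epsilon,\qquad s\ge0,\qquad x^{\mathsf T}s\le\eta. \tag{1.3}$$

Affine scaling methods for the polyhedral case are built on the subproblem

$$\min\Big\{v^{\mathsf T}d+\tfrac12d^{\mathsf T}\Sigma^{-1}d:Ad=0\Big\}, \tag{1.4}$$

where $\Sigma$ is diagonal and positive definite. We call the computation of its minimizer a *solve*. Dikin [5] takes $\Sigma_{ii}=x_i^2$. Other explicit scalings are analyzed for nonlinear objectives in [2, 16], again with one solve per gradient. The algorithm ASP of Hager and Zhang [10] takes

$$\Sigma_{ii}^{-1}=\lambda+\big(g(x)-A^{\mathsf T}\mu\big)_i^+/x_i, \tag{1.5}$$

where $\mu$ is the multiplier of (1.4) itself. Each iteration then requires the root of a nonlinear system. Newton's method is suggested for this in [10], and each Newton step is a solve.

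This raises the question of whether the inner iteration is needed. Gradient projection finds a stationary point in $O(L\Delta/\epsilon^2)$ iterations. If each projection is computed by path following [14], then each iteration costs $\sqrt\nu$ solves times a logarithm. On the other hand, a single path-following run solves a whole convex quadratic program, and in online convex optimization the work on the barrier can be shared among iterations [7]. One might therefore hope for a method whose cost is the sum of $L\Delta/\epsilon^2$ and $\sqrt\nu$, up to logarithms.

We show, in two models of computation, that the two costs multiply. Suppose that $x_0$ is the analytic center of $\Omega$, that is, the minimizer of $B$ over $\Omega$. Assume

$$\epsilon^2/L\le\eta\le\min\{\Delta,\ \nu\epsilon^2/L\}, \tag{1.6}$$

and define

$$N=\frac{L\Delta}{\epsilon^2},\qquad K=\frac{\Delta}{\epsilon}\sqrt{\frac{\nu L}{\eta}}. \tag{1.7}$$

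Then $N\le K\le\sqrt\nu N$, and $K=\sqrt\nu N$ when $\eta=\epsilon^2/L$. We give a method, ASB (affine scaling with a barrier), that uses at most $9N+2$ gradients and $O(K)$ solves, plus a start-up term logarithmic in $\|g(x_0)\|/\epsilon$.

The main results are two lower bounds, valid when $N$ and $\nu$ exceed an absolute constant. In both constructions the start-up term of ASB is $O(K)$.

The first is for the polyhedral case. We construct one problem on which every *tie-respecting* method needs a constant times $\min\{K,n\}$ solves. Such a method may use any diagonal scalings, any stepsizes, and any number of gradients at feasible or infeasible points. It need only give equal values to two variables that have had equal values in all the vectors it has seen. Dikin's method, ASP and ASB have this property.

The second bound makes no assumption on the form of the method. When $f$ and $B$ are given by oracles for their derivatives of all orders, and the dimension is large enough, every randomized method needs a constant times $K$ evaluations of $B$.

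Upper bounds for nonconvex interior point methods include [6, 9, 18]. They use other measures of stationarity or smoothness and are not directly comparable with ours. The tracking argument behind ASB is in the tradition of [14], and a Euclidean term is used to stabilize barrier Newton steps in [7]. The lower bounds for interior point methods in [1, 4, 15] concern convex problems and methods that take short steps or stay near a central path.

For nonconvex problems, Carmon, Duchi, Hinder and Sidford [3] proved that order $N$ gradients are necessary without constraints; see [19] for constrained problems with a projection oracle. The result closest to ours seems to be that of Liu, Lin and Xu [12], where $N$ is multiplied by a condition number of the constraint matrices. Their methods see those matrices only through matrix-vector products, whereas a single solve projects exactly onto $Ax=b$. We know of no earlier lower bound in which $\sqrt\nu$ multiplies $N$.

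Our proofs use chain functions as in [3], and random rotations of locally flat functions as in [3, 17]. The idea of inserting a convex chain between the links of a nonconvex one appears in [11]. The partitions in Sect. 5 are related to colour refinement for linear programs [8]. The new ingredient is a family of constraint chains that all draw on one budget of size $\nu$. The objective releases the budget after each chain, so that the next chain can use all of it again.

Section 2 states ASB, and Sect. 3 bounds its cost. Section 4 constructs the objective used in both lower bounds. Section 5 treats polyhedra, and Sect. 6 treats general barriers.

**Notation** The letter $c$ denotes a positive absolute constant whose value may change. Gradients are column vectors, $g_k=g(x_k)$, and $t^+=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N$ for the null space of $A$, and $P$ for the orthogonal projection onto $\mathcal N$. The Hessian $H(x)=\nabla^2B(x)$ is assumed positive definite. The local norms are $\|d\|_x=(d^{\mathsf T}H(x)d)^{1/2}$ and $\|v\|_x^*=(v^{\mathsf T}H(x)^{-1}v)^{1/2}$. For a general barrier, the matrix $\Sigma$ in a solve need not be diagonal.

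## 2 The ASB method

Recall that $B$ is a self-concordant barrier with parameter $\nu$ if it is convex and $C^3$ on $\operatorname{int}\mathcal C$, tends to infinity at the boundary, and satisfies

$$|D^3B(x)[d,d,d]|\le2\|d\|_x^3,\qquad |\nabla B(x)^{\mathsf T}d|\le\sqrt\nu\,\|d\|_x .$$

We use the following standard facts [13, Sects. 4.1–4.2]. Let $x\in\operatorname{int}\mathcal C$ and $\delta=\|d\|_x$. If $\delta<1$, then $x+d\in\operatorname{int}\mathcal C$ and

$$\|\nabla B(x+d)-\nabla B(x)-H(x)d\|^*_{x+d}\le\delta^2/(1-\delta)^2. \tag{2.1}$$

Whenever $x+d\in\operatorname{int}\mathcal C$,

$$(\nabla B(x+d)-\nabla B(x))^{\mathsf T}d\ge\frac{\delta^2}{1+\delta},\qquad B(x+d)\ge B(x)+\nabla B(x)^{\mathsf T}d+\delta-\log(1+\delta). \tag{2.2}$$

Finally,

$$\nabla B(x)^{\mathsf T}(u-x)\le\nu\quad\text{for all }u\in\mathcal C. \tag{2.3}$$

A pair $(x,\sigma)$ is *centered* if $x\in\Omega\cap\operatorname{int}\mathcal C$ and $\|\sigma-\nabla B(x)\|_x^*\le1/9$.

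**Lemma 2.1** *If $(x,\sigma)$ is centered, then*

$$\sigma^{\mathsf T}(u-x)\le3\nu\ \ (u\in\mathcal C),\qquad B(u)\ge B(x)+\sigma^{\mathsf T}(u-x)-\tfrac1{100}\ \ (u\in\operatorname{int}\mathcal C).$$

*Proof* Put $d=(u-x)/2$ and $\delta=\|d\|_x$. By (2.3), $\nabla B(x+d)^{\mathsf T}d\le\nu$. Hence (2.2) gives

$$\sigma^{\mathsf T}d\le\nu+\frac\delta9-\frac{\delta^2}{1+\delta}\le\nu+\frac1{72},$$

which implies the first inequality. For the second, apply (2.2) with $d=u-x$, and note that $8\delta/9-\log(1+\delta)\ge1/9-\log(9/8)>-1/100$ for all $\delta\ge0$. □

The barrier weight is fixed throughout the run at

$$\tau=\min\{\eta/(3\nu),\ \epsilon^2/L\}. \tag{2.4}$$

Given a centered pair $(x,\sigma)$, a scalar $\lambda>0$ and a vector $r$, let $d$ solve (1.4) with

$$v=r+\tau(\nabla B(x)-\sigma),\qquad \Sigma^{-1}=\lambda I+\tau H(x).$$

The *Newton step with data $(\lambda,r)$* replaces $(x,\sigma)$ by

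$$\bar x=x+d,\qquad\bar\sigma=\nabla B(x)+H(x)d .$$

In the polyhedral case $\Sigma_{ii}^{-1}=\lambda+\tau/x_i^2$. This is (1.5) with the multiplier estimate $\tau/x_i$ in place of the positive part of the reduced gradient.

**Lemma 2.2** *If $(x,\sigma)$ is centered and $\|r\|\le\sqrt{\lambda\tau}/3$, then $(\bar x,\bar\sigma)$ is centered and*

$$P\big(\lambda(\bar x-x)+\tau(\bar\sigma-\sigma)+r\big)=0. \tag{2.5}$$

*Proof* Equation (2.5) is the optimality condition for $d$. Take its inner product with $d$ and put $\delta=\|d\|_x$ to obtain

$$\tau\delta^2\le\frac{\tau\delta}9+\|r\|\|d\|-\lambda\|d\|^2\le\frac{\tau\delta}9+\frac{\|r\|^2}{4\lambda}\le\tau\Big(\frac\delta9+\frac1{36}\Big).$$

Thus $\delta\le1/4$, and (2.1) shows that the new pair is centered. □

> **AFFINE SCALING WITH A BARRIER (ASB)**
>
> Given $x_0$, $L$, $\epsilon$ and $\eta$, define $\tau$ by (2.4). Set $\sigma_0=\nabla B(x_0)$ and $k=0$.
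>
> Step 1. Compute $r_k=P(g_k+\tau\sigma_k)$. If $\|r_k\|\le\epsilon$, return $x_k$.
>
> Step 2. Set $\lambda=L\|r_0\|^2/\epsilon^2$ if $k=0$, and $\lambda=L$ otherwise. Let $m_k=\lceil3\|r_k\|/\sqrt{\lambda\tau}\rceil$. Starting from $(x,\sigma)=(x_k,\sigma_k)$, take $m_k$ Newton steps with data $(\lambda,r_k/m_k)$.
>
> Step 3. While $\lambda>L$: set $\alpha=1/(1+3\sqrt{\lambda/\tau}\,\|x-x_k\|)$ and $\lambda'=\max\{L,\lambda/(1+\alpha)\}$, take a Newton step with data $(\lambda',(\lambda'-\lambda)(x-x_k))$, and replace $\lambda$ by $\lambda'$.
>
> Step 4. Set $(x_{k+1},\sigma_{k+1})=(x,\sigma)$, increase $k$ by one, and return to Step 1.

Step 3 is a start-up phase, active only for $k=0$. Step 1 costs one solve with $\Sigma=I$. Each Newton step costs one solve and one evaluation of $\nabla B$ and $H$.

**Proposition 2.3** *All pairs generated by ASB are centered. At the end of Step 2, and after each pass through Step 3,*

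$$P\big(g_k+\lambda(x-x_k)+\tau\sigma\big)=0. \tag{2.6}$$

*Proof* Lemma 2.2 applies in Step 2 by the choice of $m_k$. It applies in Step 3 because

$$(\lambda-\lambda')\|x-x_k\|\le\alpha\lambda'\|x-x_k\|\le\tfrac13\lambda'\sqrt{\tau/\lambda}\le\tfrac13\sqrt{\lambda'\tau}.$$

The left side of (2.6) equals $r_k$ at the start of Step 2, and by (2.5) each Newton step subtracts $r_k/m_k$. In Step 3, the change of $\lambda$ adds $(\lambda'-\lambda)(x-x_k)$, and the Newton step subtracts it. □

## 3 Global convergence

The following bound holds for every interior starting point and all positive tolerances. No nondegeneracy assumption is needed.

**Theorem 3.1** *Let $\bar N=L\bar\Delta/\epsilon^2$, where $\bar\Delta=\Delta+\tau(B(x_0)-\min_\Omega B)$. ASB returns an $(\epsilon,\eta)$-stationary point after at most $9\bar N+2$ gradient evaluations and*

$$(45\bar N+7)\frac{\epsilon}{\sqrt{L\tau}}+24\sqrt{\frac{\Delta+\eta}{\tau}}\,\log\Big(1+\frac{\|r_0\|}{\epsilon}\Big) \tag{3.1}$$

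*solves. In the polyhedral case, (1.3) holds at the returned point $x_k$ with $s=-\tau\sigma_k$.*

*Proof* If $\|r_k\|\le\epsilon$ and $u\in\Omega$, then Lemma 2.1 gives

$$g_k^{\mathsf T}(u-x_k)=(r_k-\tau\sigma_k)^{\mathsf T}(u-x_k)\ge-\epsilon\|u-x_k\|-3\nu\tau,$$

which implies (1.2). In the polyhedral case, centering gives $|x_{ki}\sigma_{ki}+1|\le1/9$ for each $i$. Hence $s>0$ and $x_k^{\mathsf T}s\le10n\tau/9\le\eta$.

Put $F=f+\tau B$ and $d_k=x_{k+1}-x_k$. By (2.6),

$$(g_k+\tau\sigma_{k+1})^{\mathsf T}d_k=-L\|d_k\|^2,\qquad \|r_{k+1}\|=\|P(g_{k+1}-g_k-Ld_k)\|\le2L\|d_k\|.$$

The Lipschitz continuity of $g$ and Lemma 2.1 at $(x_{k+1},\sigma_{k+1})$ now yield

$$F(x_{k+1})-F(x_k)\le-\frac L2\|d_k\|^2+\frac\tau{100}\le-\frac{\|r_{k+1}\|^2}{8L}+\frac{\epsilon^2}{100L}.$$

The right side is at most $-\|r_{k+1}\|^2/(9L)$ when $\|r_{k+1}\|>\epsilon$. Let $\mathcal I$ be the set of iterations $k\ge1$ at which ASB does not stop. Summation gives $\sum_{\mathcal I}\|r_k\|^2\le9L\bar\Delta$. Therefore

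$$|\mathcal I|\le9\bar N,\qquad\sum_{k\in\mathcal I}\|r_k\|\le9\bar N\epsilon .$$

This proves the bound on gradients. Since $\sqrt{L\tau}\le\epsilon$, an iteration $k\in\mathcal I$ uses $1+m_k\le5\|r_k\|/\sqrt{L\tau}$ solves. These add up to at most $45\bar N\epsilon/\sqrt{L\tau}$.

For $k=0$ we have $m_0\le4\epsilon/\sqrt{L\tau}$. During Step 3, multiply (2.6) by $x-x_0$ to obtain

$$\lambda\|x-x_0\|^2=-g_0^{\mathsf T}(x-x_0)+\tau\sigma^{\mathsf T}(x_0-x)\le\Delta+\frac L2\|x-x_0\|^2+\eta .$$

Thus $\lambda\|x-x_0\|^2\le2(\Delta+\eta)$, and so $1/\alpha\le6\sqrt{(\Delta+\eta)/\tau}$. Every pass except the last reduces $\log\lambda$ by at least $\alpha/2$, and the total reduction is $2\log(\|r_0\|/\epsilon)$. The number of passes is therefore at most one plus the last term of (3.1). Adding the projections in the first and last iterations completes the proof. □

**Corollary 3.2** *If $x_0$ is the analytic center and (1.6) holds, then ASB uses at most $9N+2$ gradients, and at most*

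$$cK\Big(1+N^{-1/2}\log\big(1+\|g_0\|/\epsilon\big)\Big)$$

*solves and barrier evaluations.*

*Proof* Here $\bar N=N\ge1$, $r_0=Pg_0$ and $\tau=\eta/(3\nu)$. Hence $\epsilon/\sqrt{L\tau}=\sqrt3K/N$ and $\sqrt{(\Delta+\eta)/\tau}\le\sqrt6K/\sqrt N$. □

## 4 A hard objective function

The objective has $J$ stages, and stage $j$ has three variables $a_j$, $z_j$ and $t_j$. When the stage is active, the objective pushes $a_j$ upward. The constraints then force $z_j$ upward, although the objective reveals nothing about $z_j$ while it is small. Once $z_j$ is large, the objective pushes $t_j$ upward. This removes the force on $a_j$ and $z_j$ and activates the next stage.

Fix nondecreasing $C^\infty$ functions $\theta$, $\Phi$ and $S$ on $\mathbb R$, with bounded first and second derivatives, such that:

- $\theta=0$ on $(-\infty,2]$ and $\theta=1$ on $[3,\infty)$;
- $0\le\Phi\le10$, and $\Phi'=1$ on $[-4,4]$;
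- $S=0$ on $[-\frac12,\frac12]$, $S$ is constant on $[4,\infty)$, and $S'=1+20\max\theta'$ on $(-\infty,-1]\cup[1,3]$.

For $t,a,z\in\mathbb R^J$, with the conventions $t_0=3$ and $t_{J+1}=0$, define

$$h(t,a,z)=-\sum_{j=1}^J\Big[S(t_j)+\theta(t_{j+1})\Phi(t_j)+\theta(t_{j-1})\big(1-\theta(t_j)\big)\big(\Phi(a_j)+\theta(z_j)\Phi(t_j)\big)\Big]. \tag{4.1}$$

Let $\Lambda=\sup\|\nabla h\|$.

**Lemma 4.1** *The function $h$ has the following properties.*

(a) *$\|\nabla^2h\|\le c$, $\Lambda\le c\sqrt J$, $|h(0)|\le10$, $h(0)-\inf h\le cJ$, and $\|\nabla h(0)\|=1$.*

(b) *On the open set where $|z_j|<\frac12$ and $|t_i|<\frac12$ for all $i\ge j$, the function $h$ depends only on $a_j$ and the variables of stages $1,\dots,j-1$.*

*Proof* Each bracket in (4.1) is bounded above, has bounded first and second derivatives, and involves at most five variables. Each variable occurs in at most three brackets. Near the origin, $h=-\Phi(a_1)$. This proves (a). On the set in (b), $\theta(z_j)=0$ and $S(t_i)=\theta(t_i)=0$ for $i\ge j$, and the claim follows by substitution. □

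Let $G\ge8$. An *instance of size $(J,G)$* is a problem (1.1), started at its analytic center $x_0$, together with $3J$ orthonormal vectors $\xi^t_j,\xi^a_j,\xi^z_j$. These define coordinates $t_j(x)=(\xi_j^t)^{\mathsf T}(x-x_0)$, and likewise $a_j(x)$ and $z_j(x)$. We require $f=h(t,a,z)$ in a neighborhood of $\Omega$.

For $c_0\ge1$, the instance is *$c_0$-admissible* if $g$ is $c_0$-Lipschitz on $\mathbb R^n$, $f(x_0)-\min_\Omega f\le c_0J$, and the following hold for every $x\in\Omega$ and every $j$:

- (A1) If $z_j(x)<3$, then $|a_j(x)|\le4$.
- (A2) There is $u\in\Omega$ with $t(u)=t(x)$, $a_j(u)=z_j(u)=G$ and $\|u-x\|\le c_0G$.
- (A3) If $t_j(x)\le3$, then $x+G\xi^t_j$ is within distance $1/\Lambda$ of $\Omega$.

**Lemma 4.2** *In a $c_0$-admissible instance, for each $x\in\Omega$ with $t_J(x)\le3$ there is $u\in\Omega$ such that*

$$g(x)^{\mathsf T}(u-x)\le-G/2,\qquad\|u-x\|\le c_0G .$$

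*Proof* Suppose first that

$$t_j\le3\quad\text{and}\quad\partial h/\partial t_j\le-1\quad\text{for some }j. \tag{4.2}$$

Let $u$ be the projection of $x+G\xi_j^t$ onto $\Omega$. Then $\|u-x\|\le G$, and (A3) gives $g(x)^{\mathsf T}(u-x)\le-G+1$.

Now suppose that (4.2) fails. In $-\partial h/\partial t_j$, the only term that can be negative comes from differentiating $1-\theta(t_j)$. It vanishes unless $2<t_j<3$, and it is at least $-20\max\theta'$. By the choice of $S$, every $t_j$ therefore lies in $(-1,1)\cup(3,\infty)$. If $|t_j|<1$ and $t_{j+1}>3$, then the term $\theta(t_{j+1})\Phi'(t_j)=1$ gives (4.2). Since $t_J\le3$, it follows that there is a $j$ with

$$t_i>3\ \text{ for }1\le i<j,\qquad|t_i|<1\ \text{ for }i\ge j .$$

The factor $\theta(t_{i-1})(1-\theta(t_i))$ is then $1$ for $i=j$ and $0$ otherwise. So the derivatives of $h$ with respect to $a_i$ and $z_i$ vanish for $i\ne j$.

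If $z_j\ge3$, then $\theta(z_j)\Phi'(t_j)=1$, which again gives (4.2). Hence $z_j<3$, and $|a_j|\le4$ by (A1). Consequently $\partial h/\partial a_j=-1$ and $\partial h/\partial z_j\le0$. The point $u$ in (A2) satisfies $g(x)^{\mathsf T}(u-x)\le-(G-4)\le-G/2$. □

The next lemma converts an admissible instance into a problem with prescribed constants.

**Lemma 4.3** *Let $c_0,c_2\ge1$ and $c_1=\max\{4c_0^2,\sqrt{8c_0c_2}\}$. Suppose that (1.6) holds, $N\ge c_1^2$ and $\nu\ge8c_2$. Put*

$$\Gamma=L\eta/\epsilon^2,\qquad J_0=\lfloor N/c_1^2\rfloor,\qquad G=8\max\{1,c_0\Gamma/c_1^2\},\qquad\rho=c_1\epsilon/L .$$

*Then*

$$8\le G\le\nu/c_2,\qquad J_0\sqrt{\nu/G}\ge K/(6c_1^2). \tag{4.3}$$

*Given a $c_0$-admissible instance of size $(J,G)$ with $J\le J_0$, consider the objective $\hat f(x)=(L\rho^2/c_0)f(x/\rho)$ on $\rho\Omega$. Its gradient is $L$-Lipschitz. At the analytic center $\rho x_0$, its gap is at most $\Delta$ and its gradient has norm at most $c_1\epsilon$. No point $\rho x$ with $t_J(x)\le3$ is $(\epsilon,\eta)$-stationary.*

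*Proof* We have $1\le\Gamma\le\nu$ and $K=N\sqrt{\nu/\Gamma}$. Together with $G\le8\Gamma$ and $J_0\ge N/(2c_1^2)$, this gives (4.3). The gap is at most $L\rho^2J\le\Delta$, and the two gradient bounds follow by differentiation and Lemma 4.1(a).

Put $Q=L\rho^2G/c_0$. For the point $u$ of Lemma 4.2,

$$\nabla\hat f(\rho x)^{\mathsf T}(\rho u-\rho x)\le-Q/2 .$$

On the other hand, $\eta\le Q/8$ by the choice of $G$, and $\epsilon\rho\|u-x\|\le Q/4$ since $c_1\ge4c_0^2$. Hence (1.2) fails. □

## 5 Lower bound for polyhedral constraints

Consider a method that performs operations of two kinds, in any order. It may evaluate $f$ and $g$ at a point $y\in\mathbb R^n$. It may also submit a vector $v$ and a positive diagonal matrix $\Sigma$, and receive the minimizer $d$ of (1.4). After finitely many operations it outputs a point.

Two indices are *tied* if the corresponding entries are equal in $x_0$, in every gradient, and in every minimizer received so far. The method *respects ties* if tied indices have equal entries in each $y$, $v$ and diagonal of $\Sigma$ that it submits, and in its output.

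This holds whenever vectors are formed from earlier vectors by applying the same formula to every component. Scalars in the formula, such as stepsizes, barrier weights and Barzilai–Borwein parameters, may be chosen in any way. Dikin's method and ASB are of this form. Reduced gradients are available, since $v-A^{\mathsf T}\mu=-\Sigma^{-1}d$.

ASP is also of this form when its root is sought by Newton's method, starting from zero or from the previous multiplier. Indeed, by [10, (2.4) and (2.9)], the Newton correction is the multiplier of (1.4) with scaling $\Sigma^2$ and linear term $\lambda^{-1}\Sigma^{-1}(g-A^{\mathsf T}\mu)$. More generally, a deterministic method that sees the problem only through $x_0$ and the two operations respects ties if its behavior does not depend on how the variables are numbered.

We now construct the polytope. Let

$$8\le G\le n/32,\qquad\ell=\big\lfloor\sqrt{n/(32G)}\big\rfloor,\qquad1\le J\le n/(20\ell). \tag{5.1}$$

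Call the first $6J$ indices *outer* and the rest *inner*. Split the outer indices into $3J$ pairs. If $e,e'$ are the coordinate vectors of a pair, form $(e-e')/\sqrt2$. These $3J$ vectors are the $\xi^t_j,\xi^a_j,\xi^z_j$.

Split the first $4\ell J$ inner indices into consecutive pairs, labeled $(j,i)$ in lexicographic order, with $1\le j\le J$ and $1\le i\le2\ell$. Let $U_{ji}$ be the set of inner indices that follow the pair $(j,i)$. Its size $n_{ji}$ lies in $[n/2,n]$, since $6J+4\ell J\le n/2$. If $e,e'$ are the coordinate vectors of this pair and $\mathbf 1_U$ is the indicator vector of $U$, put

$$p_{ji}=e-e',\qquad q_{ji}=e+e'-\frac2{n_{ji}}\mathbf 1_{U_{ji}} .$$

With $p_{j,2\ell+1}=0$, define

$$v_{j0}=\frac{p_{j1}}n+\frac{\xi_j^a}{4\ell},\qquad
v_{ji}=\frac{q_{ji}+p_{j,i+1}}n+\begin{cases}0,&1\le i\le\ell,\\ \xi_j^z/(4\ell^2),&\ell<i\le2\ell.\end{cases} \tag{5.2}$$

Choose $A$ so that $\mathcal N$ is spanned by the $\xi_j^t$ and the $v_{ji}$. Let $x_0$ have outer entries $2G$ and inner entries $1/n$. Put $b=Ax_0$ and $f=h(t,a,z)$.

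**Lemma 5.1** *This construction is an instance of size $(J,G)$, and it is $c_0$-admissible for an absolute constant $c_0$.*

*Proof* Each generator of $\mathcal N$ sums to zero over the outer indices and over the inner indices. Hence $\Omega$ is compact, and $\nabla B(x_0)\perp\mathcal N$, so $x_0$ is the analytic center. The conditions on $f$ follow from Lemma 4.1(a).

Write $x\in\Omega$ as $x=x_0+\sum t_j\xi_j^t+\sum\gamma_{ji}v_{ji}$. Then

$$a_j=\frac{\gamma_{j0}}{4\ell},\qquad z_j=\frac1{4\ell^2}\sum_{i=\ell+1}^{2\ell}\gamma_{ji}.$$

The two entries of $nx$ in the inner pair $(j,i)$ are

$$\beta_{ji}+\gamma_{ji}\pm\gamma_{j,i-1},\qquad\text{where }\ \beta_{ji}=1-2\sum\frac{\gamma_{j'i'}}{n_{j'i'}} \tag{5.3}$$

and the sum is over the inner pairs preceding $(j,i)$. The unpaired inner entries of $nx$ all equal $\beta_*$, defined by the same formula with the sum over all inner pairs.

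Nonnegativity in (5.3) gives $\gamma_{ji}\ge|\gamma_{j,i-1}|-\beta_{ji}\ge-\beta_{ji}$. The value of $\beta$ at the next pair is therefore at most $(1+2/n_{ji})\beta_{ji}$. By induction, every $\beta_{ji}$ is at most $(1+4/n)^{2\ell J}<2$. It follows that

$$\gamma_{ji}\ge-2,\qquad\gamma_{ji}\ge|\gamma_{j0}|-2i\qquad(1\le i\le2\ell). \tag{5.4}$$

In particular $z_j\ge|a_j|-1$, which proves (A1). The only constraint on $t_j$ is $|t_j|\le2\sqrt2G$, which proves (A3).

For (A2), define $u$ by keeping $t$, setting $\gamma_{ji}=4\ell G$ for $0\le i\le2\ell$, and setting the coefficients $\gamma$ of all other stages to zero. Then $a_j(u)=z_j(u)=G$, and the outer entries of $u$ are nonnegative. All values of $\beta$, including $\beta_*$, are at least $1-32\ell^2G/n\ge0$. By (5.3), $u\in\Omega$.

It remains to bound $\|u-x\|$. For the point $x$, put $M_j=\sum_{i=1}^{2\ell}(\gamma_{ji}+2)$, a sum of nonnegative terms. Since $\beta_*\ge0$,

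$$\sum_jM_j\le n\sum_j\sum_{i\ge1}\frac{\gamma_{ji}+2}{n_{ji}}\le n\Big(\frac12+\frac{8\ell J}n\Big)\le n .$$

Therefore $\|z\|\le(n+2\ell J)/(4\ell^2)\le n/\ell^2$. Averaging the second inequality of (5.4) over $1\le i\le r$ gives $|\gamma_{j0}|\le M_j/r+r-1$. With $r=\min\{2\ell,\lfloor\sqrt{M_j}\rfloor+1\}$, we obtain

$$|\gamma_{j0}|\le\frac{M_j}{2\ell}+2\sqrt{M_j},\qquad\text{so}\qquad\|a\|\le\frac n{8\ell^2}+\frac{\sqrt n}{2\ell}\le\frac n{\ell^2}.$$

The inner part of a feasible point is nonnegative with sum at most one, and $n/\ell^2\le128G$. Hence $\|u-x\|\le2+2G+256G\le cG$. □

Next we show that each solve separates at most one more pair from the inner indices that are still tied. Let $U_{j0}$ consist of the inner indices from the pair $(j,1)$ onward. For $0\le i\le\ell$, let $E_{ji}$ be the space of vectors that are constant on $U_{ji}$ and orthogonal to

$$\xi^t_{j'},\ \xi^z_{j'}\quad(j'\ge j),\qquad\xi^a_{j'}\quad(j'>j).$$

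Each $E_{ji}$ is defined by equalities between entries. These spaces increase in lexicographic order, and $x_0\in E_{10}$.

**Lemma 5.2** *If $y\in E_{ji}$, then $g(y)\in E_{ji}$. If $i<\ell$, and $v$ and the diagonal of $\Sigma$ lie in $E_{ji}$, then the minimizer of (1.4) lies in $E_{j,i+1}$.*

*Proof* The first statement follows from Lemma 4.1(b). For the second, put

$$E'=E_{ji}+\operatorname{span}\{p_{j,i+1}\}\subset E_{j,i+1}.$$

The space $E_{ji}$ is invariant under $\Sigma^{-1}$. Since $\Sigma$ is constant on $U_{ji}$, the vector $p_{j,i+1}$ is an eigenvector of $\Sigma^{-1}$. Thus $\Sigma^{-1}E'\subset E'$.

Let $\mathcal N_1$ be spanned by the $\xi^t_{j'}$ with $j'<j$ and the $v_{j'i'}$ with $(j',i')\le(j,i)$. Let $\mathcal N_2$ be spanned by the remaining generators of $\mathcal N$. By (5.2), $\mathcal N_1\subset E'$.

We claim that $\mathcal N_2\perp E'$. For the outer parts of the generators, this is the definition of $E_{ji}$. Their inner parts are combinations of vectors $q$ from the pair $(j,i+1)$ or later, and vectors $p$ from strictly later pairs. Each such vector is supported in $U_{ji}$ and sums to zero, so it is orthogonal to $E_{ji}$. Each has equal entries in the pair $(j,i+1)$, so it is orthogonal to $p_{j,i+1}$. This proves the claim.

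Let $d$ minimize the objective of (1.4) over $\mathcal N_1$. Then $v+\Sigma^{-1}d$ is orthogonal to $\mathcal N_1$. It lies in $E'$, so it is also orthogonal to $\mathcal N_2$. Hence $d$ is the minimizer over $\mathcal N$, and $d\in E'$. □

**Theorem 5.3** *There are absolute constants $c,C>0$ with the following property. Suppose that (1.6) holds with $\nu=n$, and that $n,N\ge C$. Then there is a problem (1.1) in the polyhedral case such that every tie-respecting method started at the analytic center $x_0$ needs at least*

$$c\min\Big\{\frac\Delta\epsilon\sqrt{\frac{nL}\eta},\ n\Big\}$$

*solves to output an $(\epsilon,\eta)$-stationary point, regardless of the number of gradients it uses. In this problem $\Omega$ is compact, $g$ is $L$-Lipschitz on $\mathbb R^n$, $f(x_0)-\min_\Omega f\le\Delta$, and $\|g(x_0)\|\le C\epsilon$.*

*Proof* Apply Lemma 4.3 with $c_2=32$ and the constant $c_0$ of Lemma 5.1. Define $\ell$ by (5.1), and put $J=\min\{J_0,\lfloor n/(20\ell)\rfloor\}$. Since $\ell\le\sqrt n/16$, we have $J\ge1$. The rescaling does not affect ties, so we may work with the unscaled instance.

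If all vectors received so far lie in $E_{ji}$, then so does every vector that the method submits. By Lemma 5.2, the inclusion $E_{j\ell}\subset E_{j+1,0}$, and induction, all vectors received while the number of solves is at most $(j-1)\ell+i$ lie in $E_{ji}$. After at most $\ell J$ solves, the output therefore lies in $E_{J\ell}$ and has $t_J=0$. By Lemma 4.3, it is not stationary. Finally, (4.3) gives

$$\ell J\ge\min\{\ell J_0,\ n/40\}\ge c\min\{K,n\}. \qquad\square$$

By Corollary 3.2, ASB is optimal among tie-respecting methods on this class of problems whenever $K\le n$. A cap of order $n$ is to be expected, since $n$ solves suffice to determine $\mathcal N$.

Theorem 5.3 also shows that the inner iteration of ASP cannot be removed at no cost. Take $\lambda=L$ and unit steps in ASP, and assume as in [10] that the roots $\mu_k$ exist. Put $s=g_k-A^{\mathsf T}\mu_k+Ld_k$, where $d_k$ is the ASP step. Substitution in (1.5) gives

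$$s\ge0,\qquad s^{\mathsf T}x_{k+1}\le L\|d_k\|^2,\qquad\|g_{k+1}-A^{\mathsf T}\mu_k-s\|\le2L\|d_k\| .$$

By [10, Proposition 3.2], $g_k^{\mathsf T}d_k\le-L\|d_k\|^2$, so $f$ decreases by at least $L\|d_k\|^2/2$. Hence ASP reaches an $(\epsilon,\epsilon^2/L)$-stationary point within $8N+1$ iterations, independently of $n$. For $C\le N\le\sqrt n$, any tie-respecting implementation that keeps an $O(N)$ iteration bound must average at least $c\sqrt n$ solves per iteration on our problem. A tie-respecting method with one solve per iteration needs at least $c\sqrt nN$ iterations.

## 6 Lower bound for general barriers

We now drop the assumption on ties and let the feasible set be known only through its barrier. There are no equality constraints, so $\Omega=\mathcal C$. A *call to $f$* returns its value and all its derivatives at any chosen point. A *call to $B$* does the same at an interior point of $\Omega$, and otherwise reports that the point is not interior.

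Fix positive $C^\infty$ functions $\omega_1$ on $(-4,4)$ and $\omega_2$ on $(-4,\infty)$ as follows. Both equal $1$ on $[-1,1]$ and satisfy $|\omega_i'|\le1$. Near each finite endpoint of its domain, $\omega_i$ is half the distance to that endpoint. Finally, $\omega_2(s)=s/2$ for $s\ge4$. Define $\psi_i$ by

$$\psi_i''=\omega_i^{-2},\qquad\psi_i(0)=\psi_i'(0)=0,$$

and put $\psi_i=+\infty$ outside its domain. Then $|\psi_i'''|\le2(\psi_i'')^{3/2}$, $\psi_i$ tends to infinity at the finite endpoints, and $\kappa=\sup\psi_2'\in[1,\infty)$. Put

$$\chi(\gamma,\gamma')=\psi_1(\gamma-\gamma')+\psi_2(\gamma+\gamma').$$

This function satisfies

$$\chi(\gamma,\gamma')=\gamma^2+\gamma'^2\quad\text{if }|\gamma|,|\gamma'|\le\tfrac12, \tag{6.1}$$

$$\chi(\gamma,\gamma')\ge\min\{\gamma^2,|\gamma|\}\quad\text{and}\quad\chi(\gamma,\gamma')\ge\min\{\gamma'^2,|\gamma'|\}. \tag{6.2}$$

To see (6.2), let $\psi_0(s)=s^2/2$ for $|s|\le1$ and $\psi_0(s)=|s|-1/2$ otherwise. Then $\psi_1,\psi_2\ge\psi_0$. Since $\psi_0$ is even and convex, $\chi\ge2\psi_0(\gamma)$ and $\chi\ge2\psi_0(\gamma')$.

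Let $J\ge1$ be arbitrary, and let

$$\bar\nu=(\nu-1)/28,\qquad8\le G\le\bar\nu/(9\kappa),\qquad\ell=\big\lfloor\sqrt{\bar\nu/(9\kappa G)}\big\rfloor .$$

Write $x=(x^1,x^2,x^3)\in(\mathbb R^D)^3$ with $D>2\ell J$, and set $x_0=0$. Choose orthonormal vectors $\xi^t_j$ in the first factor, $\xi_j^a,\xi_j^z$ in the second, and $w_{ji}$ $(1\le i<\ell)$ in the third. Define

$$\gamma_{j0}=4\ell a_j,\qquad\gamma_{ji}=\bar\nu\,w_{ji}^{\mathsf T}x\quad(1\le i<\ell),\qquad\gamma_{j\ell}=4\ell z_j .$$

Let $x^2_\perp$ and $x^3_\perp$ be the parts of $x^2$ and $x^3$ orthogonal to the chosen vectors. Put $R=G^2\Lambda$ and

$$\varphi=\sum_{j=1}^J\varphi_j+16\ell^2\|x^2_\perp\|^2+2\bar\nu^2\|x_\perp^3\|^2,\qquad\varphi_j=\sum_{i=1}^\ell\chi(\gamma_{j,i-1},\gamma_{ji}). \tag{6.3}$$

The feasible set and its barrier are

$$\Omega=\{x:\varphi(x)\le\bar\nu,\ \|x^1\|\le R\},\qquad B=7\big(\varphi-\bar\nu\log(\bar\nu-\varphi)\big)-\log(R^2-\|x^1\|^2).$$

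**Lemma 6.1** *$B$ is a self-concordant barrier for $\Omega$ with parameter $\nu$, and its minimizer is $0$. There is an absolute constant $c$ such that $\|(x^2,x^3)\|\le cG$ on $\Omega$. Conditions* (A1)–(A3) *hold with an absolute constant $c_0$.*

*Proof* The function $\varphi$ is a sum of self-concordant functions of linear forms and a convex quadratic, so it is self-concordant. Its Hessian in $(x^2,x^3)$ is positive definite, and $\varphi\ge0=\varphi(0)$. Hence $H$ is positive definite, $B$ is minimized at $0$, and $B$ tends to infinity at the boundary of $\Omega$.

Let $B_0=\varphi-\bar\nu\log s$, where $s=\bar\nu-\varphi\in(0,\bar\nu]$. Using primes for derivatives along a line, put

$$r=\sqrt{\varphi''},\qquad q=\sqrt{\bar\nu\varphi''/s},\qquad p=\sqrt{\bar\nu}\,|\varphi'|/s .$$

Then $B_0''=p^2+q^2+r^2$ and $|B_0'|\le2\sqrt{\bar\nu}\,p$. Since $|\varphi'''|\le2r^3$ and $\bar\nu\ge1$,

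$$|B_0'''|\le2r^3+2rq^2+3pq^2+2p^3\le5(B_0'')^{3/2}.$$

As $5<2\sqrt7$, the function $7B_0$ is a self-concordant barrier with parameter $28\bar\nu$. The standard barrier for the ball adds $1$, which gives $\nu$.

Let $x\in\Omega$. Finiteness of $\varphi$ implies $|\gamma_{ji}-\gamma_{j,i-1}|<4$ and $\gamma_{j0}>-4$. Hence $-1<a_j<z_j+1$, which proves (A1).

Put $\gamma=|\gamma_{j0}|$. If $\gamma\le2$, then (6.2) gives $\varphi_j\ge\gamma^2/2$. If $\gamma>2$, then $|\gamma_{ji}|\ge\gamma/2>1$ for $i\le\min\{\ell,\gamma/8\}$, so $\varphi_j\ge(\gamma/2)\min\{\ell,\gamma/8\}$. In both cases

$$|\gamma_{j0}|\le2\varphi_j/\ell+4\sqrt{\varphi_j}.$$

The same argument applies to $\gamma_{j\ell}$. Since $\varphi\le\bar\nu$ and $1\le\bar\nu/\ell^2\le36\kappa G$, each of $\|a\|$, $\|z\|$ and $\|x^2_\perp\|$ is at most $cG$. Also, (6.2) and (6.3) give $\bar\nu^2\|x^3\|^2\le\bar\nu+\bar\nu^2+\bar\nu/2$, so $\|x^3\|\le2$. This proves the norm bound.

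For (A2), keep $x^1$, set $\gamma_{ji}=4\ell G$ for $0\le i\le\ell$, and set all other components of $x^2$ and $x^3$ to zero. The resulting point $u$ has $\varphi(u)=\ell\psi_2(8\ell G)\le8\kappa\ell^2G<\bar\nu$. Thus $u\in\Omega$, and the norm bound gives $\|u-x\|\le cG$.

For (A3), if $t_j\le3$, then $\|x^1+G\xi^t_j\|^2\le R^2+2G^2\le(R+1/\Lambda)^2$. □

Choose $R'\ge\sqrt J$, independent of $D$ and of the chosen vectors, such that $\Omega$ lies in the open ball of radius $R'$. Fix a $C^\infty$ function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put

$$f(x)=\zeta(\|x\|/R')\,h(t,a,z).$$

On the support of $f$ we have $|h|\le10+2\Lambda R'$, and $\Lambda\le cR'$. The product rule shows that $\|\nabla^2f\|\le c$. We therefore have a $c_0$-admissible instance of size $(J,G)$, with $c_0$ absolute.

**Theorem 6.2** *There are absolute constants $c,C>0$ with the following property. Suppose that (1.6) holds and $\nu,N\ge C$, and let $T$ be any positive integer. Then there are a dimension $n$ and a distribution over problems (1.1) such that every randomized method making at most $T$ calls to $f$ and fewer than*

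$$c\,\frac\Delta\epsilon\sqrt{\frac{\nu L}\eta}$$

*calls to $B$ outputs an $(\epsilon,\eta)$-stationary point with probability at most $1/10$. In each problem $\Omega$ is compact, $B$ has parameter $\nu$ and minimizer $x_0=0$, $g$ is $L$-Lipschitz on $\mathbb R^n$, $f(x_0)-\min_\Omega f\le\Delta$, and $\|g(x_0)\|\le C\epsilon$.*

*Proof* Apply Lemma 4.3 with $c_2=504\kappa$, which ensures $G\le\bar\nu/(9\kappa)$, and take $J=J_0$. By (4.3), $\ell J\ge cK$. In the construction above, choose the three orthonormal systems independently and uniformly at random. It suffices to show, for the unscaled instance, that a method with fewer than $\ell J$ calls to $B$ outputs, with probability at least $9/10$, a point that is infeasible or has $|t_J|<1/2$.

Put $w_{j0}=\xi_j^a$ and $w_{j\ell}=\xi_j^z$. For $s=(j-1)\ell+i$ with $1\le j\le J$ and $0\le i<\ell$, define

$$\mathcal K_s=\{w_{j'i'}:(j',i')\le(j,i)\}\cup\{\xi^t_{j'}:j'<j\},$$

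using lexicographic order. None of these sets contains $\xi_J^t$. Call $x$ *$s$-good* if $\|x\|>2R'$, or if $|w^{\mathsf T}x|<1/(2\bar\nu)$ for every chosen vector $w\notin\mathcal K_s$.

We claim that near an $s$-good point, $f$ is given by a formula involving only $\mathcal K_s$, and $B$ by a formula involving only $\mathcal K_{s+1}$ when $s+1<\ell J$. If $\|x\|>2R'$, then $f$ vanishes near $x$ and $x\notin\Omega$. Otherwise, since $4\ell\le\bar\nu$, all the coordinates $t,a,z,\gamma$ belonging to vectors outside $\mathcal K_s$ have magnitude less than $1/2$. The claim for $f$ follows from Lemma 4.1(b).

For $B$, consider a term $\chi$ of (6.3) that involves a vector outside $\mathcal K_{s+1}$. Both of its vectors lie outside $\mathcal K_s$, so (6.1) applies. Each $w\notin\mathcal K_{s+1}$ in the second factor occurs in one such term and contributes $16\ell^2(w^{\mathsf T}x)^2$. Each such $w$ in the third factor occurs in two terms and contributes $2\bar\nu^2(w^{\mathsf T}x)^2$. These are exactly the coefficients of the two squared norms in (6.3). The contributions therefore merge with those norms, which become the squared norms of the parts of $x^2$ and $x^3$ orthogonal to $\mathcal K_{s+1}$. The resulting formula for $\varphi$ is also valid when its value is $+\infty$. It determines both $B$ and membership in $\operatorname{int}\Omega$, and the claim is proved.

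Now run the method against simulated oracles. After $s$ calls to $B$, they answer as if the queried point were $s$-good, using the formulas just described. In this run, the event that the $r$-th point is submitted after exactly $s$ calls to $B$, and that point itself, are determined by $\mathcal K_s$ and the method's random seed. We count the output as a submitted point.

Conditionally on $\mathcal K_s$ and the seed, each chosen $w\notin\mathcal K_s$ is uniform on the unit sphere of a subspace of dimension at least $D-2\ell J$. For $\|x\|\le2R'$, Chebyshev's inequality gives

$$\Pr\Big\{|w^{\mathsf T}x|\ge\frac1{2\bar\nu}\Big\}\le\frac{16\bar\nu^2R'^2}{D-2\ell J}.$$

The number of triples $(r,s,w)$ is bounded independently of $D$. For $D$ large enough, with probability at least $9/10$, every submitted point is good for its value of $s$. On this event, induction on the calls shows that the simulated and true runs coincide. The output then has norm greater than $2R'$, or has $|t_J|<1/2$. □

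## 7 Conclusions

Starting from the analytic center, and for tolerances satisfying (1.6), ASB finds a stationary point of a smooth nonconvex problem with $O(L\Delta/\epsilon^2)$ gradients and $O(K)$ solves, apart from a logarithmic start-up term. For large $\nu$ and $N$, the order $K$ cannot be improved by any randomized method that sees a general barrier through its derivatives. For polyhedra, it cannot be improved by any tie-respecting choice of diagonal scalings as long as $K\le n$. At $\eta=\epsilon^2/L$, this means order $\sqrt\nu$ Newton steps for each of the $L\Delta/\epsilon^2$ gradient steps, and extra gradients do not reduce that work.

The bounds count solves and oracle calls rather than arithmetic operations. The sets in Sect. 6 are not polyhedral, and their dimension is much larger than $\nu$. Theorem 5.3 does not cover methods that break ties, for example by random sketching or by forming scalings from the entries of $A$. Whether such methods can use fewer solves on polyhedra remains open.

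## References

1. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proc. 54th ACM Symposium on Theory of Computing (2022)
2. Bomze, I.M., Mertikopoulos, P., Schachinger, W., Staudigl, M.: Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim. **29**, 2100–2127 (2019)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
5. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
6. Dvurechensky, P., Staudigl, M.: Hessian barrier algorithms for non-convex conic optimization. Math. Program. **209**, 171–229 (2025)
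7. Gatmiry, K., Mhammedi, Z.: Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121 (2023)
8. Grohe, M., Kersting, K., Mladenov, M., Selman, E.: Dimension reduction via colour refinement. In: Proc. European Symposium on Algorithms (2014)
9. Haeser, G., Liu, H., Ye, Y.: Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. Math. Program. **178**, 263–299 (2019)
10. Hager, W.W., Zhang, H.: An affine scaling method for optimization problems with polyhedral constraints. Comput. Optim. Appl. **59**, 163–183 (2014)
11. Li, H., Tian, Y., Zhang, J., Jadbabaie, A.: Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In: Advances in Neural Information Processing Systems 34 (2021)
12. Liu, W., Lin, Q., Xu, Y.: Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. Preprint (2025)
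13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
14. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
15. Nesterov, Y., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
16. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
18. Ye, Y.: On the complexity of approximating a KKT point of quadratic programming. Math. Program. **80**, 195–211 (1998)
19. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206 (2026)
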